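# The limit of exact analysis for irregular Tree Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Gradient Coding computes a gradient on a tree of workers in which each parent waits only for its fastest children. Kulkarni studied its completion time for identical shifted-exponential workers, on trees whose fan-in changes from level to level. That work obtains no closed form for the expected completion time, and it leaves aside the case where communication and computation take comparable time.

We show how far an exact analysis can go in this model, with each parent receiving one message at a time. The expected completion time has a closed form on every tree. This form is computable in polynomial time when siblings root boundedly many different subtrees, which covers Kulkarni's trees at every depth and communication time. With zero communication time, the expectation is computable in polynomial time on all trees. However, once the branches of a two-level tree may differ in size, computing the closed form is #P-hard for every fixed rational straggler ratio in $[0,1)$. So is computing a requested number of bits of the expectation, at every fixed positive rational value of the normalized communication time. These lower bounds concern exact and high-precision evaluation, not coarse estimation.

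# Chapter 1. Introduction

Training on a large dataset is commonly sped up by dividing the gradient computation among workers, whose results a master adds up. Two effects limit the gain:

1. **Stragglers:** an epoch lasts as long as its slowest necessary worker.
2. **Congestion:** results that reach a node together must queue.

Gradient Coding [2] treats the first by storing data redundantly. Tree Gradient Coding (TGC) [3] treats both by using such a code at every parent of a tree. Choosing a tree then requires knowing its expected completion time.

## 1.1 Problem gap and Contributions

Kulkarni [1] considers *layered* trees, in which all nodes of a level have the same number of children. For two levels, that work gives asymptotic bounds and, when communication is negligible, an expression for the distribution of the completion time. It poses a closed form for the expectation as future work, with the aim of comparing and optimizing topologies. Its reason for allowing irregularity is to accommodate more nodes, and the natural next step is to let branches have different sizes.

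We show that the exact analysis can be completed for layered trees, and that this next step makes it intractable. For identical shifted-exponential workers and single-port reception, we:

1. Obtain the closed form, with a polynomial-time algorithm for trees having boundedly many subtree shapes in each sibling group (Theorem 1).
2. Prove that the closed form, and the expectation to high precision, are #P-hard on two-level trees (Theorem 2, the main result).
3. Deduce that deciding which of two two-level topologies is faster is #P-hard at straggler ratio $1/2$, when the timing parameters are part of the input (Corollary 3).

The main idea is to use a tree with a prime number $p$ of workers. Reducing the closed form modulo $p$ then isolates the terms in which every worker takes part.

# Chapter 2. Background

## 2.1 Gradient Coding

A parent with $n$ children gives each data point to $s+1$ of them. Each child returns one linear combination of its gradients, chosen so that any $n-s$ replies determine the sum [2]. The combinations can be taken from polynomial evaluations [4], and the children's shares need not be equal [5].

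## 2.2 Tree Gradient Coding

In TGC a worker keeps a fraction $r$ of the whole dataset, called the computation load. It passes the rest of its share to its children through a gradient code. It replies to its parent once it has finished its own computation and decoded its children's replies. Asymptotic bounds on the expected completion time are given in [3] for regular trees and in [1] for layered trees with two levels.

### 2.2.1 Other literature on exact completion times

The time a parent spends receiving depends on the joint law of several order statistics. For non-identical variables this law is a sum of permanents [6, 7]. For identical variables it follows from Bolshev's recursion, which is extended to two populations in [8]. Formulas (3.5) and (3.7) below are forms of that recursion.

Expected completion times are known to be hard to compute for general precedence networks [9], hierarchical plans [10], and stochastic scheduling on parallel machines [11, 12]. Those reductions encode an instance in a general graph or in individually chosen task distributions. Neither is available here. All durations are i.i.d., the network has depth two, and the input is only a list of branch sizes in unary.

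Two steps of our reduction adapt known ideas. Encoding perfect matchings in a monomial symmetric polynomial through Sidon sets and power sums is due to Curticapean, Limaye and Srinivasan [13]. Recovering an integer polynomial from a numerical value by lattice reduction follows Kannan, Lenstra and Lovász [17].

# Chapter 3. Work

## 3.1 Model

A tree has a master and $N$ workers. Fix a rational straggler ratio $\alpha\in[0,1)$. A node with $n$ children tolerates $s=\lfloor\alpha n\rfloor$ stragglers and needs $k=n-s$ messages. This agrees with [1] when $\alpha n$ is an integer.

Every worker holds $rd$ of the $d$ data points, and data is treated as divisible. As in [1], worker $v$ computes for time $t_0+X_v/\lambda$, where $t_0=ard$ and $\lambda=\mu/(rd)$. The $X_v$ are independent exponentials of mean 1.

A message takes time $t_c$. Reception is single-port [3]: a parent receives messages one at a time, in the order they become ready, and may do so while computing. We subtract $t_0$, measure time in units of $1/\lambda$, and write

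$$\theta=\lambda t_c,\qquad q=e^{-\theta}.$$

Suppose the children of $v$ are ready at times $B_1,\dots,B_n$, with order statistics $B_{(1)}\le\dots\le B_{(n)}$. Then $v$ has $k$ messages at time

$$Q_v=\max_{1\le j\le k}\big(B_{(j)}+(k-j+1)\theta\big)=\max_{S\subseteq[n],\,|S|>s}\Big(\min_{i\in S}B_i+(|S|-s)\theta\Big).\tag{3.1}$$

A leaf is ready at $B_v=X_v$, and any other worker at $B_v=\max(X_v,Q_v)$. Let $T$ be the value of $Q$ at the master. The completion time in the original units is

$$T_C=t_0+T/\lambda.\tag{3.2}$$

In a *two-level tree* the master has $m$ children, and child $i$ has $n_i\ge1$ leaves. Child $i$ and its leaves form *branch* $i$, of size $w_i=n_i+1$. We write $s_i,k_i$ for the parameters of child $i$, and $s,k$ for those of the master.

Trees are given explicitly, so polynomial time means polynomial in $N$. Hardness is under polynomial-time Turing reductions. The *length* of a polynomial is the sum of the absolute values of its coefficients.

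## 3.2 Computation load

We first check that unequal branches are compatible with equal loads. Put $C_i=1+n_i/(s_i+1)$. There is a constant $c_\alpha\ge2$ such that every two-level tree with $m\ge c_\alpha$ and all $w_i\ge c_\alpha$ supports TGC with load

$$r=\frac{s+1}{C_1+\dots+C_m}\tag{3.3}$$

at every worker. For equal branches this is the load derived in [1].

Choose $c_\alpha$ so that $rC_i\le1$ for all $i$. This is automatic for $\alpha=0$. For $\alpha>0$ it is possible because $rC_i\to\alpha$ uniformly as $m$ and $\min_i w_i$ grow.

Place the data on a circle of length 1, and lay arcs of lengths $rC_1,\dots,rC_m$ end to end. Branch $i$ receives arc $i$, so each point $z$ lies in exactly $s+1$ branches. Let $f_z$ be the polynomial of degree $k-1$ with $f_z(0)=1$ that vanishes at the indices of the other branches. Branch $i$ returns $\sum_z f_z(i)\nabla_z$, where $\nabla_z$ is the gradient at $z$. Any $k$ replies give $\sum_z\nabla_z$ by interpolation.

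Inside branch $i$, the parent keeps a fraction $r$ and distributes the rest by ordinary Gradient Coding. Each leaf receives $r(C_i-1)(s_i+1)/n_i=r$, as required. All trees in our reduction meet the conditions above.

## 3.3 Exact analysis

Group the children of a node by the isomorphism type of their subtrees, and let $m_1,m_2,\dots$ be the group sizes. Let $\kappa$ be the maximum over all nodes of $\prod_l(m_l+1)$.

**Theorem 1.** *In the model of Section 3.1, the following hold for every tree.*

*(a) There are a unique integer $\tau$ and a unique polynomial $R$ such that, for all $\theta>0$,*

$$\mathbb E[T]=\tau\theta+R(q).\tag{3.4}$$

*The integer $\tau$ is the value of $T$ when $\theta=1$ and all $X_v=0$. The polynomial $N!\,R$ has integer coefficients, degree at most $N^2$, and length $2^{O(N\log N)}$.*

*(b) $R$ can be computed in time $\kappa^2N^{O(1)}$.*

*(c) For $\theta=0$, $\mathbb E[T]$ is rational and can be computed in time $N^{O(1)}$.*

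We begin with the distribution at one parent.

**Reception time.** A *chain* $\mathcal S$ is a possibly empty sequence $S_1\subsetneq\dots\subsetneq S_l$ of sets of children, each of size greater than $s$. Write $|\mathcal S|=l$. For $i\in\bigcup\mathcal S$, put $J_i=|S_j|-s$, where $S_j$ is the first set containing $i$. Thus $1\le J_i\le k$. The chain is *full* if its last set contains all the children.

With $\bar F_i(t)=\mathbb P[B_i>t]$, we claim that

$$\mathbb P[Q\le t]=\sum_{\mathcal S}(-1)^{|\mathcal S|}\prod_{i\in\bigcup\mathcal S}\bar F_i(t-J_i\theta).\tag{3.5}$$

Call a set $S$ *late* if $|S|>s$ and $B_i>t-(|S|-s)\theta$ for all $i\in S$. By (3.1), $Q\le t$ exactly when no set is late. By independence, the product in (3.5) is the probability that every set of the chain is late.

If no set is late, the signed count of such chains is 1, from the empty chain. Otherwise the union of all late sets is itself late. Adding or removing this union pairs the chains with opposite signs, so the signed count is 0. Taking expectations proves (3.5).

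**Expected completion time.** Along any path the values of $k$ sum to at most $N$. So $T$ is a fixed expression in maxima and minima of the variables $X_v+i\theta$, $0\le i\le N$. The event $T>t$ is therefore a fixed union of at most $(N+2)^N$ disjoint cells, where a cell specifies the position of each $X_v$ among the thresholds $t-i\theta$.

Let $I_j=[j\theta,(j+1)\theta)$ for $0\le j<N$, and let $I_N=[N\theta,\infty)$. For $t\in I_j$ put $x=e^{-(t-j\theta)}$. Then $\mathbb P[X_v>t-i\theta]$ is $xq^{j-i}$ if $i\le j$, and 1 otherwise. Hence on $I_j$,

$$\mathbb P[T>t]=\Phi_j(x,q)$$

for an integer polynomial $\Phi_j$ of length at most $(2N+4)^N$. Its monomials $x^uq^f$ satisfy $u\le N$ and $f\le uj$. For $u\ge1$,

$$\int_{I_j}x^uq^f\,dt=\begin{cases}q^f(1-q^u)/u,&j<N,\\ q^f/u,&j=N.\end{cases}\tag{3.6}$$

The polynomial $\Phi_N$ has no constant term, since $\mathbb P[T>t]\to0$. The other constant terms contribute integer multiples of $\theta$. Summing gives (3.4) and the bounds on $R$.

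Let $\tau'$ be the value of $T$ at $\theta=1$ and $X=0$. Then $0\le T-\tau'\theta\le\max_vX_v$, and letting $\theta\to\infty$ shows that $\tau=\tau'$. This also determines $R$, which proves (a).

**Computing the closed form.** For a set of children containing $j_l$ members of group $l$, let $\Psi(\mathbf j)$ be the sum of the terms of (3.5) whose chain ends in that set. Then $\Psi(\mathbf 0)=1$, and $\Psi(\mathbf j)=0$ for $0<|\mathbf j|\le s$. For $|\mathbf j|>s$, removing the last set of the chain gives

$$\Psi(\mathbf j)=-\sum_{\mathbf i\le\mathbf j,\ \mathbf i\ne\mathbf j}\Psi(\mathbf i)\prod_l\binom{j_l}{i_l}\bar F_l\big(t-(|\mathbf j|-s)\theta\big)^{j_l-i_l}.\tag{3.7}$$

Finally, $\mathbb P[Q\le t]=\sum_{\mathbf j}\Psi(\mathbf j)\prod_l\binom{m_l}{j_l}$.

We work upwards from the leaves. Each function of $t$ is stored as a list of polynomials in $(x,q)$, one for each interval $[j\theta,(j+1)\theta)$ with $0\le j\le N$. A delay of $\theta$ shifts the list.

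Sibling subtrees are disjoint, so all degrees stay at most $N^2$. Each $\Psi$ is a signed sum of at most $(n+1)^n$ products of the children's polynomials, so its coefficients have polynomially many bits. At the master we obtain $\Phi_0,\dots,\Phi_N$ and apply (3.6). This proves (b).

For $\theta=0$, the probability $\mathbb P[Q\le t]$ is the sum of the coefficients of $z^0,\dots,z^s$ in $\prod_i(1-\bar F_i(t)+z\bar F_i(t))$. All distributions are then integer polynomials in $e^{-t}$, of degree at most $N$ and length at most $3^N$. Expanding and integrating proves (c). ∎

**Layered trees.** These have $\kappa\le N+1$, so their closed form is computable in polynomial time at any depth. For example, take fan-in 2 on both levels and $\alpha=1/2$. For $t\ge\theta$, a branch has tail $qx+x^2-qx^3$ with $x=e^{-(t-\theta)}$. Integrating its square gives

$$\mathbb E[T]=2\theta+\frac14+\frac{4q}{15}+\frac{q^2}{6}.\tag{3.8}$$

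There are at most $N^2$ layered two-level trees on at most $N$ workers. The topology selection problem of [1, Chapter 5] can therefore be solved for them, to any requested precision, in polynomial time.

## 3.4 Hardness of exact analysis

**Theorem 2.** *Fix a rational $\alpha\in[0,1)$, and consider two-level trees in the model of Section 3.1.*

*(a) Computing $R$ is #P-hard.*

*(b) For every fixed rational $\theta>0$, computing $\mathbb E[T]$ within $2^{-b}$, with $b$ given in unary, is #P-hard.*

*(c) Under the Exponential Time Hypothesis, there is a constant $C$ such that neither problem has a polynomial-time algorithm even on trees with at most $(\log N)^C$ branches.*

By contrast, Theorem 1 gives polynomial time for $\theta=0$, for boundedly many distinct branch sizes, and for $O(\log N)$ branches. When $a=0$, the choice $\theta=1$ makes $t_c$ equal to the mean computation time, which is Case 3 of [1].

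We reduce from counting perfect matchings, which is #P-hard [14]. We first remove the internal structure of the branches from $R$. We then extract a symmetric polynomial from what remains, and use it to count matchings.

### 3.4.1 A prime number of workers

For branch sizes $w_1,\dots,w_{m-1}$, define the following sum over the full chains at the master:

$$\Gamma(q)=\sum_{\mathcal S\text{ full}}(-1)^{|\mathcal S|}\,q^{\sum_{i<m}w_i(J_m-J_i)}\ \in\mathbb Z[q,q^{-1}].\tag{3.9}$$

It does not involve the size of branch $m$.

**Lemma 1.** *Suppose $m,w_1,\dots,w_{m-1}\ge c_\alpha$. With an oracle for $R$, we can compute $\Gamma$ in time polynomial in $m+\sum_{i<m}w_i$.*

*Proof.* Take a prime $p$ and set $w_m=p-\sum_{i<m}w_i$, so that $N=p$. We have $k_m\ge(1-\alpha)(w_m-1)$. So every prime above some $p_0=O_\alpha(m+\sum_{i<m}w_i)$ satisfies $p>2m$, $w_m\ge c_\alpha$ and

$$k_m\ge k_i+m\qquad(i<m).\tag{3.10}$$

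Let $F_i$ be the distribution function of the time at which branch $i$ is ready. It vanishes for $t<k_i\theta$. For $t\ge k_i\theta$, put $x=e^{-(t-k_i\theta)}$. Applying (3.5) to the leaves of the branch gives

$$F_i(t)=(1-q^{k_i}x)\sum_{\mathcal S}(-1)^{|\mathcal S|}\prod_{v\in\bigcup\mathcal S}\big(q^{k_i-J_v}x\big).\tag{3.11}$$

This is an integer polynomial of degree $w_i$ in $x$. Let $g_i(q)$ be its coefficient of $x^{w_i}$, which (3.7) computes in polynomial time.

Only full chains contribute to $g_i$. Among them, only the chain with a single set has $J_v=k_i$ for all $v$. Thus the lowest term of $g_i$ is $q^{k_i}$, with coefficient 1. In particular $g_i\not\equiv0\pmod p$.

At the master,

$$\mathbb P[T>t]=-\sum_{\mathcal S\neq\emptyset}(-1)^{|\mathcal S|}\prod_{i\in\bigcup\mathcal S}\big(1-F_i(t-J_i\theta)\big).$$

On each interval $I_j$, sort the terms by their degree $u$ in $e^{-t}$. Terms with $u=0$ contribute only to $\tau\theta$. By (3.6), terms with $0<u<p$ contribute to $R$ with denominators prime to $p$. They therefore vanish from $pR$ modulo $p$.

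A term with $u=p=\sum_iw_i$ needs a full chain and the leading term of every $F_i$. These terms add up to

$$(-1)^{m+1}\prod_ig_i(q)\sum_{\mathcal S\text{ full}}(-1)^{|\mathcal S|}\,e^{-\sum_iw_i(t-(J_i+k_i)\theta)}\;\mathbf 1\Big[t\ge\max_i(J_i+k_i)\theta\Big].$$

By (3.10), the maximum is always attained at $i=m$. So the exponential times the indicator has integral

$$\frac1p\,q^{\sum_iw_i(J_m+k_m-J_i-k_i)}.$$

It follows that

$$pR(q)\equiv(-1)^{m+1}\,q^{\sum_iw_i(k_m-k_i)}\,g_1(q)\cdots g_m(q)\,\Gamma(q)\pmod p.\tag{3.12}$$

The factor multiplying $\Gamma$ is a known nonzero element of the integral domain $\mathbb F_p[q,q^{-1}]$. Dividing by it gives $\Gamma$ modulo $p$.

A full chain is determined by $(J_1,\dots,J_m)$, so the coefficients of $\Gamma$ have absolute value at most $m^m$. Repeat the computation for the first $m$ primes above $p_0$. They are polynomially bounded, and their product exceeds $2m^m$. Since $\Gamma$ is the same for each prime, the Chinese remainder theorem recovers it. ∎

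### 3.4.2 Extracting a symmetric polynomial

Define

$$\Lambda_n(y)=\sum_{l\ge0}(-1)^l\sum_{\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_l\subseteq[n]}\ \prod_{j=1}^l\ \prod_{i\in U_j\setminus U_{j-1}}y_i^{\,n+1-|U_j|}.$$

Its total degree is at most $n^2$. Let $\Lambda_n^{(D)}$ be its homogeneous part of degree $D$.

**Lemma 2.** *Let $n\ge c_\alpha$, let $\ell$ be a prime, and let $y\in\mathbb F_\ell^n$. With an oracle for $R$, we can compute every $\Lambda_n^{(D)}(y)$ in time polynomial in $n$ and $\ell$.*

*Proof.* The quantity $m-\lfloor\alpha m\rfloor$ grows without bound in steps of 0 or 1. So we can choose $m=O_\alpha(n)$ with $k=n+2$, which gives $m=n+s+2$.

Take any $w_1,\dots,w_n\ge c_\alpha$. Give each of the $s+1$ *padding* branches $n+1,\dots,m-1$ the size

$$A=2(n+1)\sum_{i\le n}w_i+1.$$

The exponent in (3.9) becomes

$$A\sum_{n<i<m}(J_m-J_i)+\sum_{i\le n}w_i(J_m-J_i).$$

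The second sum has absolute value below $A/2$, so the exponent determines the first sum.

The first sum takes its maximum $(s+1)(n+1)$ exactly when $S_1$ is the set of padding branches and branch $m$ appears only in the last set. These are the chains

$$S_1\subsetneq S_1\cup U_1\subsetneq\dots\subsetneq S_1\cup U_l\subsetneq[m],\qquad U_l\subseteq[n],\quad l\ge0.$$

Such a chain has sign $(-1)^l$. It has $J_m-J_i=n+1-|U_j|$ for $i\in U_j\setminus U_{j-1}$, and $J_m-J_i=0$ for $i\in[n]\setminus U_l$. Hence Lemma 1 gives us the polynomial $\Lambda_n(q^{w_1},\dots,q^{w_n})$.

It remains to choose the $w_i$. Let $\gamma$ generate $\mathbb F_\ell^*$. If $y_i\ne0$, write $y_i=\gamma^{\delta_i}$ with $0\le\delta_i<\ell$. If $y_i=0$, put $\delta_i=n^2\ell$. Take $w_i=M+\delta_i$, where $M=n^4\ell+1$.

A monomial with exponents $u_i$ and total degree $D$ becomes $q^{MD+\sum_i\delta_iu_i}$, and $\sum_i\delta_iu_i<M$. Moreover, $\sum_i\delta_iu_i<n^2\ell$ exactly when the monomial avoids the zero coordinates of $y$. So we keep the terms with exponents in $[MD,\,MD+n^2\ell)$, divide by $q^{MD}$, and substitute $q=\gamma$. The result is $\Lambda_n^{(D)}(y)$. ∎

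One homogeneous part has a simple form.

**Lemma 3.** *Let $h\ge1$, $n\ge4h^2$ and $D=n+(n-1)+\dots+(n-h+1)$. If $y_n=0$, then*

$$\Lambda_n^{(D)}(y)=(-1)^h\sum_{i_1,\dots,i_h\text{ distinct}}\ \prod_{j=1}^hy_{i_j}^{\,n-h+j}.\tag{3.13}$$

*Proof.* Terms with $n\in U_l$ vanish. For any other term put $n'=n+1$, $\beta_j=|U_j\setminus U_{j-1}|$ for $j\le l$, and $\beta_{l+1}=n'-|U_l|\ge2$. The $\beta_j$ sum to $n'$, and the term has degree

$$\sum_{j<j'}\beta_j\beta_{j'}=\frac12\Big(n'^2-\sum_j\beta_j^2\Big).$$

This equals $D$ exactly when $\sum_j\beta_j^2=(n'-h)^2+h$. Write the largest part as $n'-u$. Three cases are impossible:

- If $u<h$, the sum of squares is at least $(n'-h+1)^2>(n'-h)^2+h$.
- If $h<u<2h$, it is at most $(n'-h-1)^2+4h^2<(n'-h)^2$.
- If $u\ge2h$, it is at most $n'(n'-2h)<(n'-h)^2$.

So $u=h$. The other parts then have sum $h$ and sum of squares $h$, so they all equal 1. Since $\beta_{l+1}\ge2$, the large part is the last one. The sets $U_j$ therefore grow by one element for exactly $h$ steps, which gives (3.13). ∎

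### 3.4.3 Counting perfect matchings

Let $G$ be a graph on vertices $1,\dots,2\nu$, with $\mathrm{pm}(G)$ perfect matchings. We may assume $\nu\ge c_\alpha$. Put

$$H=2\nu+16\nu^3,\qquad h=3H,\qquad\Delta=h(h+1)/2.$$

Give vertex $v$ the *label* $\sigma_v=2H+v+4\nu v^2$, which lies in $(2H,3H]$.

The sum of two distinct labels lies in $(4H,6H]$, while three or more labels sum to more than $6H$. For $u\ne v$ we have $u+v<4\nu$. So $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$.

For $1\le j\le\Delta$, define

$$\pi_j(\xi)=\begin{cases}\xi^{h+1-j}&\text{if }j\le h\text{ and }j\text{ is not a label},\\1&\text{if }j=\sigma_u+\sigma_v\text{ for an edge }uv,\\0&\text{otherwise.}\end{cases}$$

Write $\Sigma Y$ for the sum of the elements of a set $Y$. With $\mathcal P$ ranging over the set partitions of $[h]$, let

$$W(\xi)=\sum_{\mathcal P}\prod_{Y\in\mathcal P}(-1)^{|Y|-1}(|Y|-1)!\;\pi_{\Sigma Y}(\xi).\tag{3.14}$$

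**The top coefficient of $W$.** Give each non-label $j\in[h]$ the weight $h+1-j$, and give labels weight 0. Let $\Delta'\le\Delta$ be the total weight. Consider a block $Y$ with $\pi_{\Sigma Y}\ne0$.

- If $\Sigma Y\le h$, then $Y$ contains a non-label. The degree $h+1-\Sigma Y$ is at most the weight of $Y$, with equality exactly when $Y$ is a singleton.
- If $\Sigma Y>h$, the degree is 0. This equals the weight of $Y$ exactly when $Y$ consists of labels. In that case $Y$ is the pair of labels of an edge.

Thus $\deg W\le\Delta'$. A partition attains degree $\Delta'$ exactly when the non-labels are singletons and the labels are paired along a perfect matching. Therefore

$$[\xi^{\Delta'}]\,W=(-1)^\nu\,\mathrm{pm}(G).\tag{3.15}$$

**Evaluating $W$.** Fix a prime $\ell>\Delta$ and a value $\xi\in\mathbb F_\ell$. The numbers $1,\dots,\Delta$ are distinct and nonzero modulo $\ell$. So the Vandermonde system

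$$\sum_{z=1}^{\Delta}\rho_z\,z^j\equiv\pi_j(\xi)\pmod\ell,\qquad1\le j\le\Delta,$$

has a solution with $0\le\rho_z<\ell$.

Put $n=h+2\ell(\ell-1)$, so that $n\ge\ell^2\ge4h^2$. Let $y\in\mathbb F_\ell^n$ list each $z$ exactly $\rho_z$ times, followed by zeros. Since $\sum_z\rho_z<\ell^2$, we have $y_n=0$. The power sums of $y$ are $\sum_iy_i^j=\pi_j(\xi)$ for $1\le j\le\Delta$.

As $\ell-1$ divides $n-h$, we have $y_i^{n-h+j}=y_i^j$ for all $j\ge1$. Lemma 3 gives

$$(-1)^h\Lambda_n^{(D)}(y)=\sum_{i_1,\dots,i_h\text{ distinct}}\ \prod_{j=1}^hy_{i_j}^{\,j}=W(\xi)\quad\text{in }\mathbb F_\ell.$$

The second equality is Möbius inversion on the partition lattice. It expresses a sum over distinct indices through power sums, with the coefficients in (3.14).

Lemma 2 now evaluates $W$ at every point of $\mathbb F_\ell$. Since $\deg W<\ell$, interpolation and (3.15) give $\mathrm{pm}(G)$ modulo $\ell$. The first $\nu$ primes above $\Delta$ have product greater than $(2\nu)^\nu\ge\mathrm{pm}(G)$, so they determine $\mathrm{pm}(G)$. All tree sizes and the number of queries are polynomial in $\nu$. This proves Theorem 2(a).

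### 3.4.4 Fixed communication time

Fix a rational $\theta>0$. We show that the single number $\mathbb E[T]$, known to $O(N^6)$ bits, yields $R$ in polynomial time. We use two published results.

- **Transcendence measure** [15, Theorem 6(2)]. There is a constant $K_\theta$ such that every nonzero integer polynomial $V$, of degree at most $D$ and length at most $L$, satisfies $|V(e^{-\theta})|\ge\exp(-K_\theta D^2(\log L+D))$.
- **Lattice reduction** [16]. Given a basis of an integer lattice of rank $n$, one can find in polynomial time a nonzero vector at most $2^{(n-1)/2}$ times as long as the shortest one.

Let $P=N!\,R$ and $D=N^2$, and let $L=2^{O(N\log N)}$ bound the length of $P$. The integer $\tau$ is computed directly from (3.1), so approximations of $\mathbb E[T]$ give approximations of $P(q)$.

For a large integer $\omega$, compute integers $\eta_0,\dots,\eta_D,\eta$ within 1 of $\omega q^0,\dots,\omega q^D,\omega P(q)$, respectively. Consider the lattice of vectors

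$$\Big(c_0,\dots,c_D,\ c,\ \sum_jc_j\eta_j-c\eta\Big),\qquad c_j,c\in\mathbb Z.$$

The coefficients of $P$, with $c=1$, give a vector of norm at most $2(L+1)$. Lattice reduction therefore finds a nonzero vector of norm at most $L'=2^{D+2}(L+1)$.

For that vector put $V(z)=\sum_jc_jz^j-cP(z)$. The length of $V$ is at most $(D+1+L)L'=2^{O(N^2)}$, and

$$|V(q)|\le(D+3)L'/\omega.$$

If $V\ne0$, the transcendence measure gives $|V(q)|\ge2^{-O(N^6)}$. So a choice of $\omega$ with $O(N^6)$ bits forces $V=0$. Then $c\ne0$, because the vector is nonzero, and $P=c^{-1}\sum_jc_jz^j$. This proves Theorem 2(b).

### 3.4.5 Few branches

Compose our reduction with a polynomial-time reduction from 3-SAT on $z$ variables to counting perfect matchings. Every call to Lemma 1 then has $m,p_0\le z^{C'}$ for a constant $C'$.

The lemma works with any $m$ primes above $p_0$, in time polynomial in the largest of them. For large $z$, choose them in $[2^{\sqrt z},2^{\sqrt z+1}]$. Each queried tree then has $m\le(\log_2N)^{2C'}$ branches. A polynomial-time algorithm for these trees would solve 3-SAT in time $2^{O(\sqrt z)}$, which the Exponential Time Hypothesis excludes. This completes the proof of Theorem 2. ∎

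## 3.5 Comparison and Approximation

**Corollary 3.** *Let $\alpha=1/2$. Given rational $a,\mu,d,t_c$ and two two-level trees, each with the load (3.3), it is #P-hard to decide whether the first has smaller expected completion time.*

*Proof.* Take as the first tree any tree queried in our reduction. It has $m>10$ and $2\le C_i<3$, so $1/6<r<1/2$. Set $\mu=rd$ and $t_c=1$. Then $\lambda=\theta=1$, and its expected completion time is $ard+\mathbb E[T]$, where $5<m/2\le\mathbb E[T]\le2N$.

Take as the second tree the one in (3.8). It has load $1/2$, so its rate is $2r$. Its expected completion time is $ad/2+Z$, where

$$Z=2+\frac1{2r}\Big(\frac14+\frac{4e^{-2r}}{15}+\frac{e^{-4r}}6\Big)<5.$$

The first tree is faster exactly when $ad(1/2-r)>\mathbb E[T]-Z$. The right side lies in $(0,2N]$. Bisection on $a\ge0$ thus finds $\mathbb E[T]$ within $2^{-b}$ using $O(b+\log N)$ comparisons. Theorem 2(b) completes the proof. ∎

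**Approximation.** The precision requirement cannot be dropped. Since $0\le T-\tau\theta\le\max_vX_v$, the variance of $T$ is $O(\log^2N)$. Averaging $O(\varepsilon^{-2}\log^2N)$ simulated epochs therefore estimates $\mathbb E[T]$ within $\varepsilon$ with probability at least $3/4$, on any tree. Theorem 2 concerns running time polynomial in $\log(1/\varepsilon)$.

# Chapter 4. Conclusion

For identical shifted-exponential workers and single-port reception, the normalized expected completion time of TGC is $\tau\theta+R(e^{-\theta})$. On the layered trees of [1], this expression can be computed in polynomial time for every communication time. On two-level trees with unequal branches, computing it is #P-hard. No efficiently computable closed form covers those trees unless every #P function is computable in polynomial time. Both congestion and unequal siblings are needed for the hardness, since removing either one gives a polynomial-time algorithm.

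# Chapter 5. Future Work

With $j$ distinct branch sizes, our algorithm takes time $N^{O(j)}$. We do not know whether $f(j)N^{O(1)}$ is possible. There is also a gap between the $O(\log N)$ branches that can be handled efficiently and the $(\log N)^C$ branches of Theorem 2(c). Finally, hardness of comparing two given trees does not exclude a simple description of the fastest tree. A proof that some optimal two-level tree has boundedly many branch sizes would make Theorem 1 sufficient to optimize over all two-level trees.
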